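# Private Read Update Write (PRUW) With Heterogeneous Databases: A Cut-Set Theorem for Blind Writes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the communication cost of private read update write (PRUW) can be reduced when $N$ databases have unequal storage capacities. We consider schemes with blind writes, in which the upload is formed from the submodel index, the update and private randomness alone. This class contains the heterogeneous scheme of Vithana and Ulukus, and it allows arbitrary nonlinear storage. Queries count as upload, and the system must serve an unlimited number of users. We prove cut-set bounds on the storage, download and upload of the individual databases. For long submodels, the bounds are achievable to within one submodel per database in each direction. For non-colluding databases, it follows that the total cost stays bounded as the number of submodels grows if and only if the databases other than the three largest can together hold the model. Below this threshold, we find the optimal cost in closed form up to an additive $2N$. At or above it, we find the optimal cost for many submodels within a factor of 12.

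## I. Introduction

In federated submodel learning (FSL), a user downloads one of $M$ submodels, trains it, and uploads an update. Private read update write (PRUW) [1]–[4] hides the index of the submodel and the value of the update from the databases. Vithana and Ulukus [1], [2] study PRUW when database $n$ can store a fraction $\mu(n)$ of the model. They fill the databases with a mixture of $(K,R)$ MDS codes, using placements from private information retrieval (PIR) [5], [6]. The resulting cost is independent of $M$, and is a function of the sum and the maximum of the storage constraints. Every code in the mixture needs $R\geq K+3$. These works do not show whether this loss of three databases is necessary, or which storage constraints admit a bounded cost. Converses for reading and updating storage constrained databases are given in [7], [8], but for a single message, where there is no index to hide.

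In this paper, we answer both questions for *blind* writes, where the user does not use the downloaded answers when encoding its update. The schemes in [1]–[4] are all of this kind. We first show that repeated blind writes make the storage more secure than was asked for: in the long run, two databases together store no more information about the model than one user uploads to one of them. Private reading makes a third database nearly dispensable. These two facts give a cut-set bound for every triple of databases. We then match the bounds, up to an additive term independent of $M$, with a layered storage mechanism whose parameters are the dual variables of the minimum cut. Both directions extend to colluding databases.

Several ingredients come from earlier work. Our component codes are variants of those in [3], [4], written as packed secret sharing [9]. Constant overhead private access with four servers also appears in [10]. The count of three has an analogue in [11], where multiplying three independently shared secrets into additive shares is shown to need more than three players. That result does not involve storage constraints. Our writing converse combines three ideas: the need for long keys in perfectly secure two-party additive sharing of point functions (see [12]), the tensorization of correlation [13], and the role of abelian embeddings as obstructions to the decay of correlation [14]. Our first reading bound adapts the single-database argument of [15]; see [16] for related storage bounds in PIR.

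## II. Problem Formulation

The model $W^{[t]}\in\mathbb F_q^{ML}$ at time $t$ consists of $M$ submodels of $L$ symbols each. It is stored in $N$ databases that do not communicate. The content of database $n$ satisfies, in $q$-ary units,
$$H(S_n^{[t]})\leq\mu(n)ML,\qquad t\geq0.\tag{1}$$
The constraints are rational and sorted as $\mu(1)\geq\dots\geq\mu(N)$. We set $\mu(n)=0$ for $n>N$, and write
$$\tau_j=\sum_{n>j}\mu(n)$$
for the storage outside the $j$ largest databases. The initial storage is any randomized encoding of a uniform $W^{[0]}$. All random variables are discrete.

User $t$ has a uniform index $\theta^{[t]}$, a uniform update $\Delta^{[t]}\in\mathbb F_q^L$ and private randomness $Z^{[t]}$. These are independent of one another, of the variables of other users, and of the initial model and storage. The user sends a query $Q_n^{[t]}$, which is a function of $(\theta^{[t]},Z^{[t]})$. Database $n$ returns an answer $A_n^{[t]}$, which is a function of $(Q_n^{[t]},S_n^{[t-1]})$. The user then sends $U_n^{[t]}$. With $Y_n^{[t]}=(Q_n^{[t]},U_n^{[t]})$, the new content $S_n^{[t]}$ is a function of $(S_n^{[t-1]},Y_n^{[t]})$. All these functions are arbitrary and may depend on $t$.

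*Blind writes:* Each $U_n^{[t]}$ is a function of $(\theta^{[t]},\Delta^{[t]},Z^{[t]})$.

The messages of a user are then independent of the past, so privacy can be stated one user at a time. The following conditions must hold for all $t$ and all sets $\mathcal X$ of at most $X$ databases. The non-colluding setting of [1] is $X=1$.

*Privacy of the submodel index:*
$$I(\theta^{[t]};Y_{\mathcal X}^{[t]})=0.\tag{2}$$

*Privacy of the values of updates:*
$$I(\Delta^{[t]};Y_{\mathcal X}^{[t]}\mid\theta^{[t]})=0.\tag{3}$$

*Security of submodels:* $I(W^{[t]};S_{\mathcal X}^{[t]})=0$.

*Correctness:* Let $D^{[t]}\in\mathbb F_q^{ML}$ equal $\Delta^{[t]}$ on submodel $\theta^{[t]}$ and zero elsewhere. Then $W^{[t]}=W^{[t-1]}+D^{[t]}$, and
$$H\big(W_{\theta^{[t]}}^{[t-1]}\mid\theta^{[t]},Z^{[t]},A_{1:N}^{[t]}\big)=0.\tag{4}$$

The answer $A_n^{[t]}$ has $d_nL$ symbols and the upload $Y_n^{[t]}$ has $u_nL$ symbols. The reading, writing and total costs are $C_R=\sum_nd_n$, $C_W=\sum_nu_n$ and $C_T=C_R+C_W$. We denote by $C^*(M)$ the infimum of $C_T$ over all $L$ and all blind schemes.

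Two further conventions differ from [1]: condition (3) holds even when the index is known, and queries are included in the upload. The scheme of [1] satisfies (3). Its queries do not grow with $L$, so its cost is unchanged as $L\to\infty$.

## III. Main Result

**Theorem 1.** *Fix $M$, $N$, $X\geq1$ and the storage constraints. Consider the inequalities*
$$M\sum_{n\notin\mathcal I\cup\mathcal J\cup\mathcal K}\mu(n)+\sum_{n\in\mathcal J}u_n+\sum_{n\in\mathcal K}d_n\ \geq\ M,\tag{5}$$
*where $\mathcal I,\mathcal J,\mathcal K$ range over pairwise disjoint, possibly empty, sets of at most $X$ databases each.*

*(a) Every blind scheme satisfies (5).*

*(b) Suppose that nonnegative numbers $d_n,u_n$ satisfy (5). For every $\epsilon>0$, there are an $L$ and a blind scheme in which the normalized download and upload of each database $n$ are at most $d_n+1+\epsilon$ and $u_n+1+\epsilon$.*

*In particular, a blind scheme exists if and only if $\tau_X\geq1$. If $\tau_{3X}\geq1$, then $C^*(M)\leq2N$. Otherwise, $C^*(M)\geq(1-\tau_{3X})M$.*

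**Theorem 2.** *Consider blind schemes with non-colluding databases, i.e., $X=1$.*

*(a) If $\tau_3<1\leq\tau_1$, then for every $M$,*
$$\gamma M\leq C^*(M)\leq\gamma M+2N,\tag{6}$$
*where*
$$\gamma=\max\Big\{3(1-\tau_3),\ \max_{R\geq4}g_R\Big\},\qquad g_R=2\mu(2)+2\sum_{n=2}^R\mu(n)-R(\tau_1-1).$$

*(b) If $\tau_3\geq1$, let $\sigma=\tau_2-1$, so that $\sigma\geq\mu(3)>0$. Then*
$$1+\frac1{2\sigma}\ \leq\ \liminf_{M\to\infty}C^*(M)\ \leq\ \sup_MC^*(M)\ \leq\ 12\Big(1+\frac1{2\sigma}\Big).\tag{7}$$

**Remark 1.** Let $p=\sum_n\mu(n)$. Filling all databases with codes that have $R\geq K+3$, as in [1], requires $p\geq1+3\mu(1)$. The exact condition for a blind scheme of bounded cost is
$$p\geq1+\mu(1)+\mu(2)+\mu(3).$$
The two quantities $p$ and $\mu(1)$ do not determine even the order of growth of $C^*(M)$. For example, the constraints
$$\left(1,\tfrac13,\tfrac13,\tfrac13,\tfrac13,\tfrac13\right)\quad\text{and}\quad\left(1,\tfrac12,\tfrac12,\tfrac29,\tfrac29,\tfrac29\right)$$
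have the same sum and the same maximum. The first has $C^*(M)\leq12$, while the second has $C^*(M)\geq M$. In contrast, the capacity of PIR with uncoded heterogeneous storage depends only on $p$ [5].

**Remark 2.** Let $k=1/\mu(1)$ and $r=kp$. When these are integers and $r-k\geq3$ is odd, the cost in [1] is
$$\frac{4r}{r-k-1}=4+\frac{4+4\mu(1)}{p-1-\mu(1)}\leq6+\frac4\sigma.$$
Here we used that $p-1-\mu(1)$ is at least $2\mu(1)$ and at least $\sigma$. By (7), no blind scheme improves this cost by more than a factor of 8 as $M\to\infty$.

**Remark 3.** The converse uses blindness, and it lets the number of users grow while $M$ and $L$ stay fixed. We make no claim about writes that depend on the downloaded answers, or about systems built for a fixed number of users. The exact constant in (7) is also left open.

## IV. Proposed Scheme

The scheme has two components: a family of four codes, and a storage mechanism that stacks these codes in layers. We may assume that the field is large, by grouping symbols into elements of an extension field. A subpacket holds $K$ symbols of every submodel. The same queries are used for all subpackets in a layer, so their cost vanishes as $L\to\infty$.

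### A. PRUW Scheme

A code is placed on $R$ databases, and each of its two phases is either *full* or *compressed*. Let $c_r=1$ if reading is compressed and $c_w=1$ if writing is compressed, with value 0 otherwise. Set
$$K=R-X(1+c_r+c_w),\tag{8}$$
and assume $K\geq1$.

Choose distinct field elements $f_1,\dots,f_K,\alpha_1,\dots,\alpha_R$. Let $\ell_1,\dots,\ell_K$ be the Lagrange polynomials of the points $f_i$, and let $\pi(z)=\prod_i(z-f_i)$. Below, each occurrence of $\zeta(z)$ is a fresh uniformly random polynomial of degree less than $X$. Each occurrence of $\boldsymbol\zeta(z)$ is a vector of $M$ independent such polynomials. The vector $e_\theta$ is the unit vector of length $M$ at position $\theta$.

*Storage:* Let $\mathbf w_i\in\mathbb F_q^M$ contain the $i$th symbol of each submodel in the subpacket. Database $n$ stores the $M$ symbols $\mathbf P(\alpha_n)$, where initially
$$\mathbf P(z)=\sum_{i=1}^K\ell_i(z)\mathbf w_i+\pi(z)\boldsymbol\zeta(z).$$
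The scheme maintains
$$\mathbf P(f_i)=\mathbf w_i,\qquad\deg\mathbf P<K+X(1+c_w)=R-Xc_r.\tag{9}$$

*Reading phase:* In a full read, each database sends its $M$ symbols and the user interpolates $\mathbf P$. In a compressed read, database $n$ receives the values at $\alpha_n$ of
$$\mathbf q_i(z)=e_\theta+(z-f_i)\boldsymbol\zeta(z),\qquad i=1,\dots,K,$$
and returns the $K$ symbols $\mathbf q_i(\alpha_n)^T\mathbf P(\alpha_n)$. By (9), the polynomial $\mathbf q_i^T\mathbf P$ has degree less than $R$. The user interpolates it and evaluates it at $f_i$ to obtain $e_\theta^T\mathbf w_i$.

*Writing phase:* Let $\Delta_1,\dots,\Delta_K$ be the updates in the subpacket. In a full write, database $n$ receives the value at $\alpha_n$ of
$$\sum_i\ell_i(z)\Delta_ie_\theta+\pi(z)\boldsymbol\zeta(z),$$
and adds these $M$ symbols to its storage. In a compressed write, it receives the values at $\alpha_n$ of the queries $\tilde{\mathbf q}_i$ and of the $K$ scalar updates $v_i$, where
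$$\tilde{\mathbf q}_i(z)=\ell_i(z)e_\theta+\pi(z)\boldsymbol\zeta(z),\qquad v_i(z)=\Delta_i+(z-f_i)\zeta(z).$$
It adds $\sum_iv_i(\alpha_n)\tilde{\mathbf q}_i(\alpha_n)$ to its storage. The polynomial $\sum_iv_i\tilde{\mathbf q}_i$ has degree less than $K+2X$ and equals $\Delta_je_\theta$ at $f_j$. Both kinds of write therefore preserve (9).

The factors $\pi(\alpha_n)$ and $\alpha_n-f_i$ are nonzero, and the values of $\zeta$ at any $X$ points are independent and uniform. Hence the initial storage and all messages of any $X$ databases are jointly uniform, and independent of all indices, updates and submodels. This gives privacy and security.

Apart from queries, a full phase costs $M$ symbols per subpacket and database, and a compressed phase costs $K$.

### B. Storage Mechanism

*1) Submodel partitioning:* We view database $n$ as a column of height $\nu(n)\leq\mu(n)$ and cut the columns horizontally. Reading is compressed below a level $h_r$, and writing is compressed below a level $h_w$. We write $[x]^+=\max\{x,0\}$.

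**Lemma 1.** *Let $\nu(n),h,h_r,h_w$ be nonnegative rational numbers with $\nu(n)\leq\min\{\mu(n),h\}$ and $h_r,h_w\leq h$. Suppose that*
$$\sum_n\nu(n)-X(h+h_r+h_w)\geq1.\tag{10}$$
*Then there are blind schemes with arbitrarily large $L$ in which database $n$ has download at most $M[\nu(n)-h_r]^++1$ and upload at most $M[\nu(n)-h_w]^++1+o(1)$.*

*Proof.* At height $x\in[0,h)$, use the databases with $\nu(n)>x$, and set $c_r=\mathbb 1\{x<h_r\}$ and $c_w=\mathbb 1\{x<h_w\}$. Let $K(x)$ be given by (8). The integral of $K(x)$ over $[0,h)$ is the left side of (10).

The interval splits into finitely many layers on which the code is constant. Discard the layers with $K\leq0$. Scale down the thicknesses $\delta$ of the others so that $\sum K\delta=1$. Choose $L$ so that every $\delta L$ is an integer, and place $\delta L$ subpackets in a layer of thickness $\delta$.

This stores the whole model, and database $n$ holds at most $\nu(n)ML$ symbols. Its fully read layers have total thickness at most $[\nu(n)-h_r]^+$. Its other layers contribute at most $\sum K\delta=1$ to the normalized download. The upload is counted in the same way. ∎

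*2) Submodel encoding:* It remains to choose the levels, which determine the codes.

*Proof of Theorem 1(b).* By rounding up, we may take $d_n,u_n$ to be rational. Divide (5) by $M$. Minimizing its left side amounts to assigning each database to one of four classes, at the respective prices
$$\mu(n),\qquad0,\qquad u_n/M,\qquad d_n/M.$$
Each of the last three classes may contain at most $X$ databases. This is a transportation problem, so its linear relaxation has an integral optimum.

Attach multipliers $h,h_w,h_r\geq0$ to the three size constraints. By linear programming duality, the minimum equals the maximum over these multipliers of
$$\sum_n\nu(n)-X(h+h_r+h_w),\qquad\nu(n)=\min\Big\{\mu(n),\ h,\ h_w+\frac{u_n}M,\ h_r+\frac{d_n}M\Big\}.$$
By (5), a rational maximizer satisfies (10). It has $h_r,h_w\leq h$, since lowering a larger value to $h$ would leave every $\nu(n)$ unchanged and increase the objective. Finally, $M[\nu(n)-h_r]^+\leq d_n$ and $M[\nu(n)-h_w]^+\leq u_n$. Lemma 1 completes the proof. ∎

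The achievability statements at the end of Theorem 1 follow by taking $d_n=u_n=M\mu(n)$ when $\tau_X\geq1$, and $d_n=u_n=0$ when $\tau_{3X}\geq1$.

*Proof of the upper bound in (6).* Let $\kappa=1-\tau_3$. We apply Lemma 1 with $\nu(n)=\min\{\mu(n),h\}$ and $h_r=h_w=h'$. The cost is at most $2M\sum_n[\nu(n)-h']^++2N+o(1)$. The levels are chosen as follows.

| range of $\kappa$ | $h$ | $h'$ | $2\sum_n[\nu(n)-h']^+$ |
|---|---|---|---|
| $0<\kappa\leq2\mu(3)-2\mu(4)$ | $\mu(3)$ | $\mu(3)-\kappa/2$ | $3\kappa$ |
| $2\mu(3)-2\mu(4)<\kappa\leq\mu(2)+\mu(3)-2\mu(4)$ | $\kappa-\mu(3)+2\mu(4)$ | $\mu(4)$ | $4\kappa-2\mu(3)+2\mu(4)=g_4$ |
| $\kappa>\mu(2)+\mu(3)-2\mu(4)$ | $\mu(2)$ | $(\tau_1-1)/2$ | $g_R$ |

In the first row, $\mu(4)\leq h'\leq\mu(3)$. In the second, $\mu(3)\leq h\leq\mu(2)$. In the third, $0\leq h'<\mu(4)$, and $R\geq4$ is the number of databases with $\mu(n)>h'$. Substitution shows that (10) holds with equality in each row. Each entry of the last column is at most $\gamma$. ∎

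*Proof of the upper bound in (7).* We use the code of [1, Section IV-A]. For integers $K,y\geq1$ and $R=K+2y+1$, it stores one symbol per $K$ parameters in each of $R$ databases, and has total cost $2R/y$.

Let $h=\mu(3)$ and truncate all constraints at $h$. Their sum becomes $1+\sigma+2h$. Lay the truncated constraints end to end and wrap them around a circle of length $h$, as in [17]. A point of the circle is covered by $R$ distinct databases, where
$$R\leq\frac{1+\sigma+3h}{h}.$$

Let $y$ be the largest integer with $(2y-1)h\leq\sigma$. Since $\sigma\geq h$, we have $y\geq1$. On each arc, use $K=R-2y-1$. The integral of $K$ around the circle is $1+\sigma-(2y-1)h\geq1$, so the arcs can hold the model, as in Lemma 1. Since $\sigma<(2y+1)h\leq3yh$, every arc has cost at most
$$\frac{2(1+\sigma+3h)}{yh}\leq\frac6\sigma+12.\qquad∎$$

As an example, consider the second set of constraints in Remark 1. Here $\kappa=1/3$, and the first row of the table gives $h=1/2$ and $h'=1/3$. The layer $[0,2/9)$ stores $2/3$ of each submodel with a $(3,6)$ code and compressed phases, at cost 8. The layer $[2/9,1/3)$ has $K=0$ and is discarded. The layer $[1/3,1/2)$ stores the remaining third with a $(2,3)$ code and full phases, at cost $M$. Together with (6), this gives $M\leq C^*(M)\leq M+8$, although only $7/18$ of the largest database is used.

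## V. Converse

### A. Writing Phase

The next lemma shows that as many as $2X$ databases eventually store little information about the model, unless their upload is large.

**Lemma 2.** *In a blind scheme, any two disjoint sets $\mathcal I,\mathcal J$ of at most $X$ databases each satisfy*
$$\liminf_{t\to\infty}H\big(W^{[t]}\mid S_{\mathcal I}^{[t]},S_{\mathcal J}^{[t]}\big)\geq ML-L\sum_{n\in\mathcal J}u_n.\tag{11}$$

*Proof.* Let $P_t$ be the law of $(\theta^{[t]},\Delta^{[t]},Y_{\mathcal I}^{[t]},Y_{\mathcal J}^{[t]})$. By blindness, these tuples are independent across users and independent of the initial state. They lie in a fixed finite set, so a subsequence of $(P_t)$ converges to a law $P$. Under $P$, the index and update are independent and uniform, and (2) and (3) hold. Moreover, $P_t\geq P/2$ pointwise for infinitely many $t$.

Call a character $\chi$ of the additive group $\mathbb F_q^{ML}$ *split* if there are complex functions $a_\chi,b_\chi$ of modulus one such that
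$$\chi(D)=a_\chi(Y_{\mathcal I})\,b_\chi(Y_{\mathcal J})\qquad P\text{-almost surely}.\tag{12}$$
The split characters form a group $\Gamma$.

*Step 1: There are few split characters.* Let $\chi\neq\psi$ be in $\Gamma$. Choose a submodel $m$ on which $\chi\bar\psi$ is nontrivial. Using (2), and then (12) and (3),
$$\begin{aligned}
\mathbb E_P[b_\chi\bar b_\psi]&=\mathbb E_P[b_\chi\bar b_\psi\mid\theta=m]\\
&=\mathbb E_P[(\chi\bar\psi)(D)\mid\theta=m]\ \mathbb E_P[\bar a_\chi a_\psi\mid\theta=m]=0.
\end{aligned}$$
Thus the functions $b_\chi$, $\chi\in\Gamma$, are orthonormal. Their number is at most the number of values of $Y_{\mathcal J}$, so
$$\log_q|\Gamma|\leq L\sum_{n\in\mathcal J}u_n.\tag{13}$$

*Step 2: Every other character is forgotten.* Fix $\chi\notin\Gamma$. Form the bipartite graph whose edges are the values of $(Y_{\mathcal I},Y_{\mathcal J})$ that have positive probability under $P$. On some connected component, (12) has no solution, since otherwise the solutions on the components could be combined. Let $P^*$ be $P$ conditioned on this component, and define
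$$\rho=\max\big|\mathbb E_{P^*}[\chi(D)f(Y_{\mathcal I})g(Y_{\mathcal J})]\big|,$$
where the maximum is over all $f,g$ of unit norm in $L^2(P^*)$.

The Cauchy–Schwarz inequality gives $\rho\leq1$. Equality would give $\chi(D)f(Y_{\mathcal I})=\omega\,\overline{g(Y_{\mathcal J})}$ almost surely, for a constant $\omega$ of modulus one. Then $|f|=|g|$ along every edge, and connectivity forces $|f|=|g|=1$. This would solve (12) on the component. Hence $\rho<1$.

The number $\rho$ is the largest singular value of a bilinear form, and it is therefore multiplicative under tensor products. So for $j$ independent samples from $P^*$, and functions $F,G$ of modulus at most one,
$$\Big|\mathbb E\Big[\prod_{i=1}^j\chi(D_i)\ F(Y_{\mathcal I,1:j})\,G(Y_{\mathcal J,1:j})\Big]\Big|\leq\rho^j.\tag{14}$$

There is a $\lambda\in(0,1)$ such that $P_t\geq\lambda P^*$ for infinitely many $t$. For each such $t$, generate the tuple of user $t$ as follows. With probability $\lambda$, mark the user and sample from $P^*$. Otherwise, sample from $(P_t-\lambda P^*)/(1-\lambda)$.

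Condition on the initial model and storage, on the marks, and on the tuples of all unmarked users. Then $S_{\mathcal I}^{[t]}$ depends only on the marked users' $Y_{\mathcal I}$, and $S_{\mathcal J}^{[t]}$ depends only on their $Y_{\mathcal J}$. Also, $\chi(W^{[t]})$ is a constant of modulus one times the product of their $\chi(D)$.

Write $S^{[t]}=(S_{\mathcal I}^{[t]},S_{\mathcal J}^{[t]})$, and let $j_t$ be the number of marked users up to time $t$. Applying (14) to indicator functions and averaging gives
$$\sup_s\big|\mathbb E\big[\chi(W^{[t]})\,\mathbb 1\{S^{[t]}=s\}\big]\big|\leq\mathbb E[\rho^{j_t}]\longrightarrow0.\tag{15}$$

*Step 3: From characters to entropy.* Let $V$ be uniform on the subgroup annihilated by $\Gamma$, independently of everything else. Set $\tilde W^{[t]}=W^{[t]}+V$. Then
$$H(\tilde W^{[t]}\mid S^{[t]})\geq H(V)=ML-\log_q|\Gamma|.\tag{16}$$
The expectation $\mathbb E[\chi(V)]$ is one for $\chi\in\Gamma$ and zero otherwise. Fourier inversion and (15) therefore give a sequence $\delta_t\to0$ such that, for all $w,s$,
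$$\big|\Pr(W^{[t]}=w,S^{[t]}=s)-\Pr(\tilde W^{[t]}=w,S^{[t]}=s)\big|\leq\delta_t.$$

By (1), $H(S^{[t]})$ is at most a constant $H_0$ for all $t$. For $\eta\in(0,1)$, at most $1/\eta$ states have probability at least $\eta$. The other states have total probability at most $H_0/\log_q(1/\eta)$. The $\ell_1$ distance between the two joint laws is thus at most
$$\frac{q^{ML}\delta_t}{\eta}+\frac{2H_0}{\log_q(1/\eta)}.$$
Letting $t\to\infty$ and then $\eta\to0$ shows that this distance tends to zero.

We can therefore couple the two laws with the same $S^{[t]}$ so that $\Pr(W^{[t]}\neq\tilde W^{[t]})\to0$. By Fano's inequality, $H(W^{[t]}\mid S^{[t]})-H(\tilde W^{[t]}\mid S^{[t]})\to0$. Now (13) and (16) give (11). ∎

### B. Reading Phase

**Lemma 3.** *For every $t$ and every set $\mathcal K$ of at most $X$ databases,*
$$H\big(W^{[t]}\mid S_{\mathcal K^c}^{[t]}\big)\leq L\sum_{n\in\mathcal K}d_n.\tag{17}$$

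*Proof.* Fix a value of $Q_{\mathcal K}^{[t+1]}$ that has positive probability. By (2), for every index $m$ there is a value $z_m$ of the user's randomness, of positive probability, that produces these queries. The index and randomness of user $t+1$ are independent of the model and storage at time $t$. Hence, by (4), the answers to the queries generated by $(m,z_m)$ determine $W_m^{[t]}$ almost surely.

The databases in $\mathcal K$ give the same answers for every $m$. All other answers are functions of $S_{\mathcal K^c}^{[t]}$. The whole model is therefore determined by $S_{\mathcal K^c}^{[t]}$ and $L\sum_{n\in\mathcal K}d_n$ further symbols. ∎

*Proof of Theorem 1(a).* By the chain rule,
$$H\big(W^{[t]}\mid S_{\mathcal I}^{[t]},S_{\mathcal J}^{[t]}\big)\leq\sum_{n\notin\mathcal I\cup\mathcal J\cup\mathcal K}H(S_n^{[t]})+H\big(W^{[t]}\mid S_{\mathcal K^c}^{[t]}\big).$$
Bound the right side by (1) and (17), let $t\to\infty$, and apply (11). This gives (5).

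Taking $\mathcal I$ to be the $X$ largest databases and $\mathcal J=\mathcal K=\emptyset$ gives $\tau_X\geq1$. Dividing the $3X$ largest databases among the three sets gives $C_T\geq(1-\tau_{3X})M$. ∎

### C. Total Cost

From now on, $X=1$.

*Proof of the lower bound in (6).* Set $d_n=u_n=0$ for $n>N$. For distinct $i,j,l$, inequality (5) reads
$$u_j+d_l\geq M\big(1-p+\mu(i)+\mu(j)+\mu(l)\big).\tag{18}$$
Summing over the three cyclic shifts of $(1,2,3)$ gives $C_T\geq3(1-\tau_3)M$.

For $R\geq4$, arrange databases $1,\dots,R$ on a directed cycle in which 1 and 2 are not adjacent. For each edge $(j,l)$, apply (18) with $i=1$ if $1\notin\{j,l\}$, and with $i=2$ otherwise. With $\tilde\mu(n)=\min\{\mu(n),\mu(2)\}$, both cases give
$$u_j+d_l\geq M\big(\tilde\mu(j)+\tilde\mu(l)-(\tau_1-1)\big).$$
Summing over the $R$ edges gives $C_T\geq g_RM$. ∎

*Proof of the lower bound in (7).* We measure entropies in units of $L$. Every scheme has $C_R\geq1$ by (4). It also has $C_W\geq1$, since by Lemma 3 with $\mathcal K=\emptyset$, the old storage and the upload determine the update.

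Suppose that $C_T\leq c$ for schemes with arbitrarily large $M$. Then $C_R,C_W\leq d$, where $d=c-1$. We show that $\sigma\geq1/(2d)$.

By Lemma 2, we can fix a time $t$ at which $H(W\mid S_1,S_2)\geq M-c$. Since the storage determines $W$,
$$\sum_{n\geq3}H(S_n\mid S_1,S_2)-H(S_{3:N}\mid S_1,S_2)\leq\sigma M+c.\tag{19}$$

Keep this storage fixed. Apply the reading phase of user $t+1$ to it repeatedly, with independent randomness and a deterministic sequence of indices. All entropies below are conditioned on $S_1$, $S_2$ and the randomness of these reads. Let $A_n^j$ be the $j$th answer of database $n$, and let $A^j=(A_n^j)_{n\geq3}$. Define
$$e_j=\sum_{n\geq3}H(A_n^j\mid A_n^{1:j-1}),\qquad E_j=\sum_{i=1}^je_i-H(A^{1:j}).$$

By (2), each database receives independent, identically distributed queries, whatever the indices are. Thus $e_j$ does not depend on the indices, and $d\geq e_1\geq e_2\geq\dots\geq0$. The quantity $E_j$ is the conditional relative entropy between the joint law of the databases' answer sequences and the product of its marginals. By data processing and (19),
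$$E_j\leq\sigma M+c.\tag{20}$$

Group the reads into blocks of $b\geq2$ with a common index. For the block that follows read $j$, choose the index $m$ that maximizes $\phi=H(W_m\mid A^{1:j})$. Since $H(A^{1:j})\leq jd$,
$$\phi\geq1-\frac{c+jd}{M}.$$
Given $A^{1:j}$, each read in the block has entropy at most $e_{j+1}$ and determines $W_m$. Given $W_m$ as well, it has entropy at most $e_{j+1}-\phi$. Therefore,
$$H(A^{j+1:j+b}\mid A^{1:j})\leq\phi+b(e_{j+1}-\phi).$$
As $e_{j+1}+\dots+e_{j+b}\geq b\,e_{j+b+1}$, this yields
$$E_{j+b}-E_j\geq(b-1)\phi-b(e_{j+1}-e_{j+b+1}).$$

Sum over $B=\lfloor M/(bd)\rfloor$ blocks. The subtracted terms telescope to at most $bd$, so (20) gives
$$\sigma M+c\geq(b-1)\sum_{i=0}^{B-1}\Big(1-\frac{c+ibd}{M}\Big)-bd.$$
Dividing by $M$ and letting $M\to\infty$ gives $\sigma\geq(b-1)/(2bd)$. Letting $b\to\infty$ gives $c=1+d\geq1+1/(2\sigma)$. ∎
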